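# Limits of Finite-Point Bounds on Continuous Treatment Effects under Lipschitz Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2026) bounds continuous treatment effects when the outcome is bounded and the latent propensity densities and response functions are Lipschitz, with constants $L_X$ and $L_Y$. The bounds are sharp for two smoothness conditions that these assumptions imply. We measure how far they are from sharp under the assumptions themselves. Our comparisons require slack: the outcome noise is nondegenerate, and the observed density and regression satisfy the Lipschitz bounds with room to spare.

Under slack, the interval for a potential outcome mean is within a dimension-free factor of the identified set. The interval for a contrast can be loose by an arbitrarily large factor, and we give a closed-form replacement that is within a dimension-free factor.

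For policy values, no repair of this kind exists. For the uniform policy and a uniform treatment on $[0,1]^n$, with $L_X\le L_Y\le1$, we determine up to constants the narrowest interval obtainable from constraints that each involve at most $k$ treatments. For small $L_Y$ it is wider than the identified set by a factor of order $\max\{1,\,n\log\log k/\log k\}$.

## 1 Introduction

Under unobserved confounding, the effect of a continuous treatment can usually only be bounded. One approach has two steps. First, assumptions about the hidden mechanisms are turned into inequalities between a few counterfactual means. Then the target is optimized subject to all of these inequalities. Even when the second step is exact, the first may discard almost everything.

**Example 1.** Let $X$ be uniform on $[0,1]^n$ and let $Y$ be an independent fair coin. Assume that in each latent stratum the treatment density and the mean response are $\delta$-Lipschitz, where $0<\delta<1/2$. The target is $v=\int\mathbb E[Y_x]\,dx$, the value of assigning treatment uniformly at random. Every compatible model has $|v-\frac12|\le\delta^2/\pi^2$.

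Now collect every valid constraint on the quantities $\mathbb E[Y_x\mid X=x']$ and $\mathbb E[Y_x]$ that involves at most $k$ treatments, and impose them all together. For some $c=c(\delta)>0$, all large $n$ and all $k\le n^{cn}$, these constraints exclude no value of $v$ in $[\delta,1-\delta]$ (Sec. 4). ∎

*Smoothness bounds* follow this two-step pattern. Kim et al. (2018) introduced smooth treatment response (STR) and smooth treatment selection (STS), each a constraint on three treatments. Zhang (2026) derives both from Lipschitz mechanisms. That paper also finds the sharp STR+STS bounds on the conditional average potential outcome (CAPO) and the conditional average treatment effect (CATE). Its attaining models have a deterministic treatment, so they do not settle sharpness under the Lipschitz mechanisms. *Sensitivity models* instead restrict ratios of propensities (Marmarelis et al., 2023). *Local relaxations* in combinatorial optimization (Sherali and Adams, 1990) supply our notion of a $k$-point argument. App. A discusses these lines of work.

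We prove three results, under the slack condition (A4) below.

1. *The CAPO bound can be improved by at most a constant factor*, which depends only on the slack (Thm. 2). Without slack this fails: the V-shaped benchmark of Zhang (2026) is point identified (Prop. 3).
2. *The CATE bound can be improved by an unbounded factor* (Prop. 4, Ex. 2). One more inequality brings it within a constant factor of the identified set, for treatments of positive density (Thm. 5).
3. *Policy values can require $n^{\Theta(n)}$ treatments per constraint.* For the uniform design and policy, with $L_X\le L_Y\le 1$, we prove matching lower and upper bounds for every $k\ge3$ (Thms. 8 and 9).

The third is the main result. Proofs are in App. B.

**Notations.** We write $|\cdot|$ for the Euclidean norm, the length of an interval and the size of a finite set, and $a\wedge b=\min\{a,b\}$. The variable $X'$ is a draw from the observed treatment law. Logarithms are natural.

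## 2 Lipschitz Mechanisms and Their Relaxation

We use the model of Zhang (2026) within one covariate stratum, which we suppress. Treatments lie in a Borel set $\mathbb X\subseteq\mathbb R^n$. We assume that its nonempty relatively open subsets have positive volume, so that continuous versions are unique. Given the confounder $U=u$, the treatment has density $p_u$, and the outcome under treatment $x$ has mean $h_u(x)$. The treatment and outcome noises are independent.

**(A1)** (*Bounded outcome.*) Outcomes lie in $[0,1]$.

**(A2)** (*Lipschitz responses.*) Every $h_u$ is $L_Y$-Lipschitz.

**(A3)** (*Lipschitz propensities.*) Every $p_u$ is $L_X$-Lipschitz.

Here $L_X,L_Y>0$. A model is *compatible* if it satisfies (A1)–(A3) and reproduces the law of $(X,Y)$. The *identified set* of a target is its range over compatible models. It is an interval, since compatible models can be mixed.

Let $p=\mathbb E\,p_U$ and $S=\{p>0\}$. The effect of treatment on the treated (ETT) and the CAPO are
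$$g(x,x')=\frac{\mathbb E[h_U(x)\,p_U(x')]}{p(x')},\qquad \tau(x)=\mathbb E\,h_U(x)=\mathbb E\,g(x,X'),\tag{1}$$
for $x\in\mathbb X$ and $x'\in S$. The diagonal $g(x,x)$ is the observed regression $\mu(x)$.

Zhang (2026, Lem. 1) shows that the posteriors of $U$ given $X=a$ and given $X=b$ are within total variation
$$\kappa(a,b)=\frac{L_X|a-b|}{\max\{p(a),p(b)\}}.\tag{2}$$
Let $\kappa^*$ be the shortest-chain closure of $\kappa$ on $S$. Then $g$ is $L_Y$-Lipschitz in $x$ (STR) and $\kappa^*$-Lipschitz in $x'$ (STS). It therefore lies below
$$\overline g(x,x')=1\wedge\inf_{s\in S}\,[\mu(s)+L_Y|x-s|+\kappa^*(x',s)]$$
and above the analogous lower envelope $\underline g$.

The CAPO interval of Zhang (2026, Thm. 6) is $I(x)=[\mathbb E\,\underline g(x,X'),\ \mathbb E\,\overline g(x,X')]$. The interval $C(x_1,x_0)$ for the CATE $\tau(x_1)-\tau(x_0)$ (ibid., Thm. 11) has upper endpoint
$$\mathbb E\big[(\overline g(x_1,X')-\underline g(x_0,X'))\wedge L_Y|x_1-x_0|\big].\tag{3}$$
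Its lower endpoint is obtained by exchanging the two treatments and changing the sign.

### 2.1 Models That Reproduce the Data

Our lower bounds perturb the unconfounded explanation of the data. They need room to do so.

**(A4)** (*Slack.*) For some $\eta\in(0,1]$ and $\sigma\in(0,\frac12]$:

- $p$ is $(1-\eta)L_X$-Lipschitz on $\mathbb X$;
- $\mu$ is $(1-\eta)L_Y$-Lipschitz on $S$;
- $\min_c\mathbb E[\,|Y-c|\mid X]\ge\sigma$ almost surely.

This is a condition on the observed law. Its last part implies $\sigma\le\mu\le1-\sigma$, and for a binary outcome the two are equivalent. We extend $\mu$ to $\mathbb X$ with the same Lipschitz constant and these same bounds.

**Lemma 1.** *Assume (A4). Let $w:\mathbb X\to[0,\infty)$ and $q:\mathbb X\to[-\sigma,\sigma]$ be random functions, and let $m=\int pw>0$. Suppose that*

1. *$\mathbb E\,w(x)=1$ and $\mathbb E[w(x)q(x)]=0$ for every $x$;*
2. *$pw$ is $mL_X$-Lipschitz and $q$ is $\eta L_Y$-Lipschitz.*

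*Then some compatible model has $g(x,x')=\mu(x)+\mathbb E[q(x)w(x')]$.*

The simplest case uses a fair sign and fixed functions $\phi,\psi$. With $w=1\pm\phi$ and $q=\psi\cdot(\phi\mp1)$, condition 1 holds and
$$g(x,x')=\mu(x)+\psi(x)\big(\phi(x)-\phi(x')\big).\tag{4}$$

## 3 Bounds at One and Two Treatments

For a single CAPO, passing to STR and STS costs only a constant factor.

**Theorem 2.** *Under (A1)–(A4), for every $x\in\mathbb X$, including $x\notin S$, the identified set of $\tau(x)$ has length at least $\frac{\sigma\eta}{5}|I(x)|$.*

Some loss occurs even with maximal slack. Let $X$ be uniform on $[0,1]$, let $Y$ be an independent fair coin, and let $L_X\le L_Y\wedge\frac12$. Then $I(x)=\frac12\pm L_X\mathbb E|x-X'|$. Every compatible model stays within half of this range, because
$$|\tau(x)-\tfrac12|=\big|\mathbb E[(h_U(x)-\tfrac12)(p_U(x)-1)]\big|\le\tfrac12L_X\mathbb E|x-X'|.$$

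Without slack the loss can be infinite. The continuous V-shaped benchmark of Zhang (2026, App. C), rescaled to outcomes in $[0,1]$, has $\mathbb X=[-1,1]$, a nondegenerate $U\in\{-1,1\}$, and
$$p_u(x)=\frac{1+\rho ux}{2},\qquad Y=L_Y|X-x_*|+\Delta\,\mathbf 1\{U=1\},\qquad L_X=\frac\rho2,$$
where $\rho,\Delta\in(0,1)$ and $|x_*|<1$.

**Proposition 3.** *For these laws and constants, (A1)–(A3) identify $\tau(x)$ at every $x$. The interval $I(x)$ has positive length at all but at most two points.*

### 3.1 Bounds on the CATE

For nearby treatments, the STR+STS interval approaches the one available without any data.

**Proposition 4.** *Under (A1)–(A4), fix $x_0\in S$. As $x_1\to x_0$, the endpoints of $C(x_1,x_0)$ divided by $L_Y|x_1-x_0|$ tend to $-1$ and $1$.*

The missing information is a bound on mixed differences. Put $D=1\wedge L_Y|x_1-x_0|$. Since $|h_u(x_1)-h_u(x_0)|\le D$, Eq. (2) gives
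$$\big|g(x_1,x')-g(x_0,x')-g(x_1,x_1)+g(x_0,x_1)\big|\le2D\,\big(1\wedge\kappa(x',x_1)\big).\tag{5}$$
Up to a constant factor, nothing else is missing.

**Theorem 5.** *Let $x_0,x_1\in S$, labelled so that $p(x_1)\ge p(x_0)$. Define*
$$T=\mathbb E\Big[1\wedge\frac{L_X|X'-x_1|}{p(x_1)}\Big],\qquad J=\Big[\mu(x_1)-\mu(x_0)\pm\big(\kappa(x_0,x_1)+2DT\big)\Big]\cap[-D,D].$$

*(a) (Validity) Under (A1)–(A3), the CATE lies in $J$.*

*(b) (Near-sharpness) Under (A1)–(A4), its identified set has length at least $\frac{\sigma\eta^2}{15}|J|$.*

**Example 2.** Let $X$ be uniform on $[0,1]$ and let $Y$ be binary with $\mu(x)=\frac14+\frac x2$. Take $L_Y=1$ and $L_X<\frac14$. Thm. 5 places every difference quotient of $\tau$ in $\frac12\pm2L_X$, so $\tau$ is strictly increasing. By Prop. 4, the STR+STS interval contains both signs for nearby treatments. In the limit it is at least $1/(2L_X)$ times as wide as $J$. ∎

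## 4 Sharpness Analysis for Policy Values

Sec. 3 suggests a general remedy: add inequalities on a few more treatments until the bound is nearly sharp. We now show that this fails.

Throughout this section $X$ is uniform on $\mathbb X=[0,1]^n$. The target is $v=\int\tau(x)\,dx$, and $\mathcal V$ is its identified set.

**Proposition 6.** *Under (A1)–(A3), $|v-\mathbb EY|\le L_XL_Y/\pi^2$. If also (A4) holds and $L_X,L_Y\le1$, then $|\mathcal V|\ge\sigma\eta L_XL_Y/6$.*

For a measurable $g:\mathbb X^2\to[0,1]$, write $\tau_g(x)=\int g(x,x')\,dx'$. Call $g$ **$k$-consistent** if, for every $A\subseteq\mathbb X$ with $|A|\le k$, some compatible model has ETT equal to $g$ on $A\times A$ and CAPO equal to $\tau_g$ on $A$. Define the interval
$$\mathcal V_k=\Big\{\int\tau_g:\ g\text{ is }k\text{-consistent}\Big\}\supseteq\mathcal V.$$

The model may depend on $A$, but it must satisfy (A1)–(A3) everywhere and reproduce the entire observed law. A $k$-consistent function therefore obeys every valid constraint on ETT and CAPO values at $k$ treatments, including nonlinear and data-dependent ones. Any interval deduced from such constraints contains $\mathcal V_k$, however they are chained, averaged or optimized. The derivations of $I$, $C$ and $J$ use only $k=3$.

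For $k\ge3$, put
$$d_k=\frac{\log k}{\log\log k}.$$
A Gaussian linear function has slope about $\sqrt n$ on the cube. On $k$ points, a rare modification reduces its slope to order $\sqrt{d_k}$.

**Lemma 7.** *Let $H\ge3$, let $A\subset\mathbb R^n$ have at most $e^H$ points, and let $\gamma$ be standard Gaussian in $\mathbb R^n$. There is a $72\sqrt{H/\log H}$-Lipschitz function $f_\gamma:\mathbb R^n\to\mathbb R$, measurable in $\gamma$, such that*
$$P\big(f_\gamma(x)\ne\langle\gamma,x\rangle\big)\le e^{-\sqrt H/8}\qquad\text{for every }x\in A.$$

This rate is the one in the average-distortion theorem of Spalding-Jamieson (2026), which suggested the lemma. We need exact agreement at individual points, so we prove this form directly.

**Theorem 8.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Assume (A1)–(A4), let $k\ge3$, and suppose $\varepsilon=C_\delta\sqrt{d_k/n}\le1$. Then there are $k$-consistent functions $g_+$ and $g_-$ such that, at every $x\in\mathbb X$,*
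$$\pm\big(\tau_{g_\pm}(x)-\mu(x)\big)\ \ge\ (1-\delta)\,\sigma\Big(1\wedge\frac{L_X}{\varepsilon}\Big)\Big(1\wedge\frac{\eta L_Y}{\varepsilon}\Big).$$

The construction cuts the cube into random parallel stripes. Each stratum receives treatments in its own stripes and responds better outside them. These mechanisms are too steep on the whole cube. Lem. 7 flattens them around any given $k$ points, and a small additional population corrects the remaining discrepancy exactly.

Ex. 1 follows from Prop. 6 and Thm. 8 with $\sigma=\frac12$, $\eta=1$ and $L_X=L_Y=\delta$. Indeed, $d_k\sim cn$ for $k=\lfloor n^{cn}\rfloor$, and $\mathcal V_k$ only grows as $k$ decreases.

### 4.1 The Exact Order of the Gap

The lower bound is tight at every $k$.

**Theorem 9.** *Assume (A1)–(A4) and $L_X\le L_Y\le1$. For $n\ge1$ and $k\ge3$, let $\varepsilon_k=1\wedge\sqrt{d_k/n}$. Then*
$$|\mathcal V_k|\asymp\Big(1\wedge\frac{L_X}{\varepsilon_k}\Big)\Big(1\wedge\frac{L_Y}{\varepsilon_k}\Big),\qquad|\mathcal V|\asymp L_XL_Y,$$
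*with constants depending only on $\sigma$ and $\eta$. In particular, if $L_Y\le\varepsilon_k$,*
$$\frac{|\mathcal V_k|}{|\mathcal V|}\asymp\max\Big\{1,\ \frac{n\log\log k}{\log k}\Big\}.$$

For small Lipschitz constants, then, $n^{\Theta(n)}$ treatments per constraint are necessary and sufficient to come within a constant factor of $\mathcal V$.

## 5 Conclusions

Under slack, constraints on three treatments give the identified sets of the CAPO, and of the CATE between treatments of positive density, up to dimension-free factors. For the uniform policy on the cube, no fixed number of treatments does so. The obstacle is the form of the argument, since a Poincaré inequality gives the right order in closed form.

All of our results concern population laws. We have not optimized $C_\delta$, so Thm. 8 describes scaling and is not a numerical guide in moderate dimension. Laws that violate (A4), including those whose regression is steeper than $L_Y$, are outside our lower bounds.

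# Supplementary Materials

## A Related Work

**Smoothness of counterfactual means.** The model, Eq. (2) and the intervals $I$ and $C$ are due to Zhang (2026), building on Kim et al. (2018). Our results do not contradict the sharpness theorems of Zhang (2026), which concern the larger STR+STS class. Qi and Xiong (2026) study another failure of separately sharp bounds to combine, for binary treatments observed in several environments.

**Sensitivity analysis.** Marmarelis et al. (2023) and Dalal and Tchetgen Tchetgen (2025) restrict how propensity ratios vary across doses. Jeffrey Zhang (2025) bounds average derivative effects under such a restriction, which is the closest precedent for Thm. 5(a). Tilting at the conditional median, used in Lem. 1, also appears there. Writing confounding bias as a covariance, as in Prop. 6, is standard (Chernozhukov et al., 2022).

**Local and global geometry.** The notion of $k$-consistency is modelled on Sherali and Adams (1990). Charikar et al. (2009) obtain gaps for that hierarchy from metric geometry. Spalding-Jamieson (2026) proves that $k$ Euclidean points embed in the line with average distortion $O(\sqrt{d_k})$, matching a lower bound of Matoušek and Rabinovich (2001). We claim no credit for that rate, or for using nets of spheres to attain it. The additional difficulty here is that a single function $g$ must be matched exactly on every $k$-point set, each time by a full causal model.

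**Other ingredients.** Periodic functions of random projections are familiar from Rahimi and Recht (2007). Eq. (7) below is the relation between information and estimation error of Guo et al. (2005) and Verdú (2010). Truncating and then refactorizing the error follows a standard proof of Grothendieck's inequality.

## B Proofs

We use the following standard facts (McShane, 1934; Ledoux, 2001; Davidson and Szarek, 2001).

- A real Lipschitz function extends to any larger domain with the same constant, and clipping preserves any bounds on its range.
- The Poincaré inequality $\operatorname{Var}f\le c\,\mathbb E|\nabla f|^2$ holds with $c=\pi^{-2}$ on the unit cube, $c=1/(j-1)$ on the unit sphere of $\mathbb R^j$, and $c=1$ for the standard Gaussian.
- If a set has Gaussian measure at least $\frac12$, its open $s$-neighbourhood has measure at least $1-e^{-s^2/2}$.
- An $n\times j$ standard Gaussian matrix with $j\le n$ has $\mathbb E\|\Gamma\|_{\rm op}^2\le(\sqrt n+\sqrt j)^2+1\le5n$.
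- A ball of radius $R$ in $\mathbb R^n$ has volume at most $(5R/\sqrt n)^n$.

### B.1 Compatible models

**Proof of Lemma 1.** Let $P_x$ be the law of $Y$ given $X=x$. Replace it by Bernoulli$(\mu(x))$ off $S$, and on the null set where its mean is not $\mu(x)$ or the last part of (A4) fails.

Let $\zeta_x(y)$ be $1$ above the smallest median of $P_x$ and $-1$ below it. At the median, give it a value in $[-1,1]$ that makes $\int\zeta_x\,dP_x=0$. Then $\sigma_x=\int y\,\zeta_x(y)\,P_x(dy)$ is the mean absolute deviation from the median, so $\sigma_x\ge\sigma$.

Let $U=(w,q)$, with its law reweighted by $m$. This is a probability law because $\mathbb Em=1$. Give stratum $U$ the treatment density $pw/m$ and the outcome law
$$\big(1+q(x)\zeta_x(y)/\sigma_x\big)\,P_x(dy).$$
This is a probability law on $[0,1]$ with mean $\mu(x)+q(x)$. Condition 2 gives (A2) and (A3). By condition 1, the joint law of $(X,Y)$ is $p(x)\,dx\,P_x(dy)$. Eq. (1) gives the stated ETT. ∎

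**Cone perturbations.** Fix $x\in\mathbb X$ and $\ell>0$ with $\ell\,p(x)\le L_X$. Set
$$\phi(t)=\tfrac\eta4\,(1\wedge\ell|t-x|),\qquad w=1\pm\phi.\tag{6}$$
We check that $pw$ is $mL_X$-Lipschitz. For $|a-x|\le|b-x|$, write
$$p(b)w(b)-p(a)w(a)=(p(b)-p(a))\,w(b)+p(a)\,(w(b)-w(a)).$$
The first term has magnitude at most $(1-\frac{3\eta}4)L_X|a-b|$. The second vanishes if $\ell|a-x|\ge1$. Otherwise $\ell\,p(a)\le2L_X$, and its magnitude is at most $\frac\eta2L_X|a-b|$. The claim follows because $m\ge1-\frac\eta4$.

### B.2 CAPO and CATE bounds

**Proof of Theorem 2.** Let $\ell=L_Y\wedge(L_X/p(x))$, with $\ell=L_Y$ if $p(x)=0$. Put $V=\mathbb E[1\wedge\ell|X'-x|]$. The references $s=x'$ and, when $x\in S$, $s=x$ give
$$\overline g(x,x')-\underline g(x,x')\le1\wedge2\ell|x-x'|.$$
Hence $|I(x)|\le2V$.

Use (6) with the constant $\psi=\pm4\sigma/5$. Then $|q|\le\sigma$, and $q$ is Lipschitz with constant $\sigma\eta\ell/5\le\eta L_Y$. By Lem. 1 and (4), both values $\mu(x)\pm\sigma\eta V/5$ of $\tau(x)$ are attained. ∎

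**Proof of Proposition 3.** Let $\alpha=P(U=1)$ in the benchmark, and take any compatible model. Each $p_u$ has average $\frac12$ on $[-1,1]$, so $p_u\ge\frac12-L_X>0$.

The observed outcome takes only two values at each treatment. So for almost every $u$,
$$h_u(x)=L_Y|x-x_*|+\Delta\,b_u(x),$$
with $b_u$ continuous and $[0,1]$-valued. By (A2), $b_u$ is nondecreasing to the left of $x_*$ and nonincreasing to the right. The observed law gives
$$\mathbb E[p_Ub_U](x)=\alpha\,\frac{1+\rho x}2,\qquad\mathbb E[p_U(1-b_U)](x)=(1-\alpha)\,\frac{1-\rho x}2.$$

Put $c=L_X(1-x_*)$ and $B=b_U(1)$. Also put
$$e=p_U(1)-p_U(x_*)\in[-c,c],\qquad r=p_U(x_*)\,(b_U(x_*)-B)\ge0.$$
Differencing the two identities between $x_*$ and $1$ gives
$$\alpha c=\mathbb E[eB-r],\qquad-(1-\alpha)c=\mathbb E[e(1-B)+r].$$
Thus $c=\mathbb E[e(2B-1)-2r]$, where the integrand is at most $c$. Almost surely, then, $r=0$, $B\in\{0,1\}$ and $e=c(2B-1)$. It follows that $\mathbb EB=\alpha$ and $b_U\le b_U(x_*)=B$.

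Since $\int\mathbb E[p_U(B-b_U)]=\alpha-\alpha=0$, we get $b_U\equiv B$. Therefore $\tau(x)=L_Y|x-x_*|+\Delta\alpha$.

For the second claim, the benchmark's ETT is bounded away from $0$ and $1$, and satisfies STS with the smaller cost $\Delta\kappa^*$. Also $\kappa^*(a,b)\ge L_X|a-b|/\max p$. Adding $t(|x'-x_*|-|x-x_*|)$ for a small $t>0$ therefore preserves STR, STS, the range and the diagonal. It changes the CAPO unless $|x-x_*|=\mathbb E|X'-x_*|$. ∎

**Proof of Proposition 4.** The two models in the proof of Thm. 2 show that $\overline g(x_0,x')>\underline g(x_0,x')$ for $x'\ne x_0$. Both envelopes are $L_Y$-Lipschitz in their first argument. So the integrand of (3), divided by $L_Y|x_1-x_0|$, lies in $[-1,1]$ and tends to $1$ almost surely. Dominated convergence gives the upper endpoint, and the lower one is symmetric. ∎

**Proof of Theorem 5.** Write $\kappa=\kappa(x_0,x_1)=L_X|x_1-x_0|/p(x_1)$.

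(a) Averaging (5) over $X'$ puts the CATE within $2DT$ of $\mu(x_1)-g(x_0,x_1)$. By (2), $|g(x_0,x_1)-\mu(x_0)|\le\kappa$. The restriction to $[-D,D]$ follows from (A1) and (A2).

(b) The models of Thm. 2, centred at $x_1$, have CATEs $\mu(x_1)-\mu(x_0)\pm\frac{\sigma\eta}5(D\wedge\kappa)$. This suffices if $\kappa\ge D$, since $|J|\le2D$.

Suppose $\kappa<D$. Use (6) at $x_1$ with $\ell=L_X/p(x_1)$, and take
$$\psi(t)=\pm\tfrac{4\sigma\eta}5\,(D-L_Y|t-x_1|)_+.$$
Then $|q|\le\sigma$. Since $D\ell\le L_Y\kappa\le L_Y$, the Lipschitz constant of $q$ is at most $\frac{4\sigma\eta}5(\frac54L_Y+\frac14D\ell)\le\eta L_Y$.

As $\psi(x_0)=\phi(x_1)=0$, Eq. (4) gives the CATEs $\mu(x_1)-\mu(x_0)\pm\frac{\sigma\eta^2}5DT$. The identified set thus has length at least
$$\tfrac{2\sigma\eta^2}5\max\{\kappa,DT\}\ge\tfrac{2\sigma\eta^2}{15}(\kappa+2DT)\ge\tfrac{\sigma\eta^2}{15}|J|.\qquad∎$$

### B.3 The identified set of the policy value

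**Proof of Proposition 6.** Since $\int p_u=1$,
$$\mathbb EY-v=\mathbb E_U\operatorname{Cov}_{X'}\big(h_U(X'),p_U(X')\big).$$
Cauchy–Schwarz and the Poincaré inequality on the cube give the first claim.

For the second, let $t\in[-\frac12,\frac12]$ be the first coordinate of $x$ minus $\frac12$. Take $\phi=L_Xt$ and $\psi=\pm\sigma\eta L_Yt$ in (4). Then $m=1$, $|q|\le\sigma$, and $q$ is $2\sigma\eta L_Y$-Lipschitz. Lem. 1 applies and gives $v=\mathbb EY\pm\sigma\eta L_XL_Y/12$. ∎

### B.4 Flattening a Gaussian projection

**Proof of Lemma 7.** For $x\in A$ and $\beta\ge0$, define the convex function
$$\Phi_{x,\beta}(\gamma)=\log\sum_{y\in A}\exp\Big(\beta\langle\gamma,y-x\rangle-\tfrac{\beta^2}2|y-x|^2\Big).$$
It is nonnegative because of the term $y=x$, and $\Phi_{x,0}\le H$.

*Step 1: a bound summed over scales.* Let $\mathsf M$ denote the average over $y$ with weights proportional to the summands. Then
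$$\nabla\Phi_{x,\beta}=\beta\,\mathsf M(y-x),\qquad\partial_\beta\Phi_{x,\beta}=\langle\gamma,\mathsf M(y-x)\rangle-\beta\,\mathsf M|y-x|^2.$$
Gaussian integration by parts gives
$$\mathbb E\langle\gamma,\mathsf M(y-x)\rangle=\beta\,\mathbb E\big[\mathsf M|y-x|^2-|\mathsf M(y-x)|^2\big].$$
Hence $\partial_\beta\mathbb E\Phi_{x,\beta}=-\mathbb E|\nabla\Phi_{x,\beta}|^2/\beta$, and
$$\int_0^\infty\mathbb E|\nabla\Phi_{x,\beta}|^2\,\frac{d\beta}\beta\le H.\tag{7}$$

Define
$$e_x(\beta,\gamma)=|\nabla\Phi_{x,\beta}(\gamma)|^2+\mathbb E|\nabla\Phi_{x,\beta}|^2+\big(\Phi_{x,\beta}(\gamma)-\mathbb E\Phi_{x,\beta}\big)^2.$$
By (7) and the Gaussian Poincaré inequality, $\mathbb E\int e_x\,d\beta/\beta\le3H$. So the set $G_x=\{\gamma:\int e_x\,d\beta/\beta\le6H\}$ has measure at least $\frac12$.

Call $x$ *retained* if $\operatorname{dist}(\gamma,G_x)<H^{1/4}/2$. This fails with probability at most $e^{-\sqrt H/8}$.

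*Step 2: comparing two points.* Fix distinct $x,x'\in A$, put $r=|x-x'|$, and suppress $\beta$ in the subscripts. Expanding the squares shows that, for every $\gamma_2$,
$$\Phi_x\big(\gamma_2+\beta(x'-x)\big)=\Phi_{x'}(\gamma_2)+\beta\langle\gamma_2,x'-x\rangle+\tfrac12\beta^2r^2.$$
Bound the left side below by the tangent plane of $\Phi_x$ at any point $\gamma_1$. This gives
$$\beta\langle\gamma_2,x-x'\rangle\le\Phi_{x'}(\gamma_2)-\Phi_x(\gamma_1)+|\nabla\Phi_x(\gamma_1)|\,\big(\beta r+|\gamma_1-\gamma_2|\big)+\tfrac12\beta^2r^2.\tag{8}$$
Now exchange $x$ and $x'$, set $\gamma_1=\gamma_2=\gamma$, and take expectations:
$$\mathbb E\Phi_{x'}-\mathbb E\Phi_x\le\beta r\,\mathbb E|\nabla\Phi_{x'}|+\tfrac12\beta^2r^2.\tag{9}$$

*Step 3: choosing a scale.* Suppose both points are retained. Choose $\gamma_1\in G_x$ and $\gamma_2\in G_{x'}$ within $H^{1/4}/2$ of $\gamma$.

The range $H^{1/4}\le\beta r\le H^{1/3}$ has $d\beta/\beta$-measure $(\log H)/12$. So some $\beta$ in this range satisfies
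$$e_x(\beta,\gamma_1)+e_{x'}(\beta,\gamma_2)\le t^2,\qquad t=12\sqrt{H/\log H}.$$
Since $|\gamma_1-\gamma_2|\le\beta r$, Eqs. (8) and (9) give
$$\beta\langle\gamma_2,x-x'\rangle\le2t+3t\beta r+\beta^2r^2.$$
Divide by $\beta r\ge1$ and return from $\gamma_2$ to $\gamma$:
$$\langle\gamma,x-x'\rangle/r\le5t+H^{1/3}+\tfrac12H^{1/4}\le6t.$$

Thus $\langle\gamma,\cdot\rangle$ is $6t$-Lipschitz on the retained points. Define $f_\gamma(z)$ as the minimum of $\langle\gamma,x\rangle+6t|z-x|$ over retained $x$, or as $0$ if there are none. ∎

### B.5 The lower bound for $k$-point constraints

Fix $\delta\le\frac1{10}$ and $H\ge3$, and suppose $d=H/\log H\le n/4$. Fix $A\subseteq\mathbb X$ with $|A|\le e^H$, and put
$$\ell=360\,\delta^{-3}\sqrt{d/n},\qquad\lambda=(1-2\delta)\Big(1\wedge\frac{\delta L_X}{2\ell}\Big),\qquad\lambda'=1\wedge\frac{\eta L_Y}{2\ell}.$$
Adjoin a symbol $*$, with the convention $g(x,*)=\tau_g(x)$.

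Call random functions $a:\mathbb X\cup\{*\}\to[0,1/\delta]$ and $b:\mathbb X\to[0,1]$ an *admissible pair* if both are $\ell$-Lipschitz on $\mathbb X$, and $\mathbb E\,a(x)=1$ for every $x$, including $x=*$. Let $\mathcal K$ be the set of kernels
$$[b,a](x,x')=\mathbb E\big[b(x)\,(a(x')-a(x))\big],\qquad x\in A,\quad x'\in A\cup\{*\},$$
of admissible pairs. It contains $0$ and is closed under mixtures.

**Lemma 10.** *Assume (A4). For each $K\in\mathcal K$ and each sign, some compatible model has $g(x,x')=\mu(x)\pm\sigma\lambda\lambda'K(x,x')$ on $A\times(A\cup\{*\})$.*

**Proof.** We first modify $a$ away from $A$ so that its integral is $a(*)$. Let
$$R=\frac{\delta^2}{10}\sqrt{n/d},\qquad\chi=\big(1-\operatorname{dist}(\cdot,A)/R\big)_+.$$
Since $e^{H/n}\le H^{1/4}\le\sqrt d$,
$$\nu:=\int\chi\le e^H\Big(\frac{\delta^2}{2\sqrt d}\Big)^n\le\frac{\delta^2}2.$$
The random constant $c=(a(*)-\int\chi a)/(1-\nu)$ therefore lies in $[-\delta,2/\delta]$, and it has mean $1$.

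Set $\hat a=\chi a+(1-\chi)c$. Then $\hat a=a$ on $A$, $\int\hat a=a(*)$, $\mathbb E\hat a\equiv1$ and $\hat a\ge-\delta$. Its Lipschitz constant is at most $\ell+2/(\delta R)\le2\ell$.

Now take
$$w=1-\lambda+\lambda\hat a,\qquad q=\pm\sigma\lambda'\big(b-\mathbb E[bw]\big).$$
Condition 1 of Lem. 1 holds. We have $w\ge\delta$, so $m\ge\delta$, and $w$ is Lipschitz with constant $2\lambda\ell\le mL_X$.

The function $\mathbb E[bw]$ takes values in $[0,1]$ and is $3\ell$-Lipschitz. Hence $|q|\le\sigma$, and $q$ is Lipschitz with constant $4\sigma\lambda'\ell\le\eta L_Y$. Lem. 1 gives
$$g(x,x')=\mu(x)\pm\sigma\lambda\lambda'\,\mathbb E\big[b(x)(\hat a(x')-\hat a(x))\big].$$
For $x\in A$, evaluating at $x'\in A$ and integrating over $x'$ give the two parts of the claim. ∎

**Proof of Theorem 8.** It suffices to prove the bound with $1-9\delta$ in place of $1-\delta$, for $\delta\le\frac1{10}$.

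Let $H=\max\{\log k,H_0\}$, where $H_0=H_0(\delta)\ge3$ is chosen in Step 3. Then $d\le H_0d_k$. Take $C_\delta=720\,\delta^{-4}\sqrt{H_0}$, so that $\varepsilon\ge2\ell/\delta$. The hypothesis $\varepsilon\le1$ then ensures $d\le n/4$.

*Step 1: one global kernel.* Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the integers. Define
$$F_1(t)=\delta^{-1}\big(1-\|t\|_{\mathbb Z}/\delta\big)_+,\qquad F_0(t)=1\wedge\big(\|t\|_{\mathbb Z}/\delta-1\big)_+.$$
Both are $\delta^{-2}$-Lipschitz, and $F_0F_1=0$. Also $\int_0^1F_1=1$ and $\int_0^1(1-F_0)=3\delta$.

Let $r_0=\delta\sqrt n/5$. Let $\gamma$ be standard Gaussian and $\theta$ an independent uniform variable on $[0,1]$. Put
$$a(x)=F_1\big(\langle\gamma,x\rangle/r_0+\theta\big),\qquad b(x)=F_0\big(\langle\gamma,x\rangle/r_0+\theta\big),\qquad a(*)=\int a.$$
Define $G(x,x')=\mathbb E[b(x)a(x')]\in[0,1]$. Then $G(x,*)=\int G(x,x')\,dx'$. Since $ab=0$, $G$ restricts to $[b,a]$ for every $A$.

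If $|x-x'|\ge r_0$, the difference between the two phases is normal with variance at least $1$. By unimodality, its density modulo $1$ is at most $1+(2\pi)^{-1/2}\le\frac32$. It is independent of the phase at $x'$ modulo $1$, which is uniform. Hence $1-G(x,x')\le\frac92\delta$.

The ball of radius $r_0$ has volume at most $\delta$, so
$$G(x,*)\ge1-6\delta\qquad\text{for every }x.\tag{10}$$

*Step 2: an admissible approximation.* Fix $A$ with $|A|\le k$. Let $f_\gamma$ be given by Lem. 7, with Lipschitz constant $s=72\sqrt d$. Define $\tilde a,\tilde b$ by substituting $f_\gamma$ for $\langle\gamma,\cdot\rangle$, and keep $\tilde a(*)=a(*)$. This pair is admissible, because $s/(\delta^2r_0)=\ell$ and $\theta$ is uniform. By bilinearity,
$$G=[\tilde b,\tilde a]+[b-\tilde b,\,a]+[\tilde b,\,a-\tilde a].\tag{11}$$

Set $b(*)=\tilde b(*)=0$. For a random function $u$ on $A\cup\{*\}$, define
$$\|u\|_A=\max\Big\{\max_{x\in A\cup\{*\}}\|u(x)\|_{L^2},\ \ r_0\max_{x\ne x'\in A}\frac{\|u(x)-u(x')\|_{L^2}}{|x-x'|}\Big\}.$$
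Then $\|a\|_A$ and $\|\tilde b\|_A$ are at most $\delta^{-2}s$.

The increment of $a-\tilde a$ or $b-\tilde b$ between $x,x'\in A$ vanishes outside an event of probability at most $2e^{-\sqrt H/8}$. Its magnitude is always at most $\delta^{-2}(s+|Z|)|x-x'|/r_0$, with $Z$ standard normal. The values of these differences vanish outside the same events and are bounded by $1/\delta$. Hölder's inequality gives
$$\|a-\tilde a\|_A,\ \|b-\tilde b\|_A\le2\delta^{-2}(s+2)\,e^{-\sqrt H/32}.\tag{12}$$

*Step 3: exact correction.* We claim that
$$\|u\|_A\le1\ \text{ and }\ \|u'\|_A\le1\quad\Longrightarrow\quad[u,u']/(20H)\in\mathcal K.\tag{13}$$
Let $(\psi,\phi)$ be a centred Gaussian family on $A\cup\{*\}$ whose covariances are the uncentred second moments of $(u,u')$. Then $[\psi,\phi]=[u,u']$.

Let $N$ be the largest magnitude among the values of $\psi$ and $\phi$ and $r_0$ times their difference quotients on $A$. These are at most $2k^2$ Gaussians, each of variance at most $1$. Jensen's inequality and $\mathbb Ee^{Z^2/4}=\sqrt2$ give
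$$\mathbb EN^2\le4\log(2\sqrt2\,k^2)\le10H.$$

For each realization with $N>0$, extend $\psi/N$ and $\phi/N$ from $A$ to $1/r_0$-Lipschitz functions $\mathbb X\to[-1,1]$. Note that $1/r_0\le\ell$. With a common fair sign, the functions $1\pm\phi/N$ and $(1\pm\psi/N)/2$ form an admissible pair. Its kernel is
$$\psi(x)\big(\phi(x')-\phi(x)\big)/(2N^2).$$
Mix these pairs with density $N^2/(10H)$ relative to the Gaussian law, and give the remaining mass to the zero kernel. This proves (13).

By (11)–(13), $G=K_0+c_1K_1+c_2K_2$ with $K_i\in\mathcal K$, $c_i\ge0$, and
$$c_1+c_2\le80H\,\delta^{-4}s(s+2)\,e^{-\sqrt H/32}.$$
Choose $H_0$ so that this is at most $\delta$ for all $H\ge H_0$. Then $G/(1+\delta)\in\mathcal K$.

*Step 4: conclusion.* The functions
$$g_\pm(x,x')=\mu(x)\pm\frac{\sigma\lambda\lambda'}{1+\delta}\,G(x,x')$$
take values in $[0,1]$ and do not depend on $A$. By Lem. 10 they are $k$-consistent. The stated bound follows from (10), from $\varepsilon\ge2\ell/\delta$, and from $(1-6\delta)(1-2\delta)/(1+\delta)\ge1-9\delta$. ∎

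### B.6 The matching upper bound

**Proof of Theorem 9.** Prop. 6 gives the order of $|\mathcal V|$.

For the lower bound on $|\mathcal V_k|$, apply Thm. 8 with $\delta=\frac12$ if $C_{1/2}\sqrt{d_k/n}\le1$. Otherwise $\varepsilon_k\ge1/C_{1/2}$, and $\mathcal V_k\supseteq\mathcal V$ suffices.

For the upper bound, let $g$ be $k$-consistent. Its diagonal is $\mu$. So for independent uniform points $\xi,\xi'$ of the cube,
$$\mathbb EY-\int\tau_g=\tfrac12\,\mathbb E\big[g(\xi,\xi)-g(\xi,\xi')-g(\xi',\xi)+g(\xi',\xi')\big].\tag{14}$$
On a set where $g$ agrees with a compatible model, the bracket equals
$$\mathbb E_U\big[(h_U(\xi)-h_U(\xi'))\,(p_U(\xi)-p_U(\xi'))\big].\tag{15}$$
We generate $(\xi,\xi')$ inside a random set of at most $k$ points on which Lipschitz functions concentrate.

Let $j$ be an integer with $2\le j\le n$ and $2(13j)^j\le k$. The orthonormal pairs of $\mathbb R^j$ lie on a sphere of radius $\sqrt2$ in $\mathbb R^{2j}$. By the volume bound, they have a $j^{-1/2}$-net, consisting of orthonormal pairs, of size at most $(1+2\sqrt{2j})^{2j}\le(13j)^j$. Draw a uniformly random orthonormal pair and round it to a nearest net point $(\theta,\theta')$.

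Let $\Gamma$ be an independent $n\times j$ standard Gaussian matrix. Obtain $\xi$ and $\xi'$ by applying the normal distribution function to each coordinate of $\Gamma\theta$ and $\Gamma\theta'$. These points are independent and uniform on the cube. Given $\Gamma$, they range over at most $k$ points, so (15) holds with a single model.

The map from the sphere to the cube is $\|\Gamma\|_{\rm op}/\sqrt{2\pi}$-Lipschitz. For any $1$-Lipschitz $f$ on the cube, the spherical Poincaré inequality and the rounding bound give
$$\mathbb E\big[(f(\xi)-f(\xi'))^2\mid\Gamma\big]^{1/2}\le\frac{\|\Gamma\|_{\rm op}}{\sqrt{2\pi}}\Big(\frac2{\sqrt{j-1}}+\sqrt{\frac2j}\Big)\le\frac{3\|\Gamma\|_{\rm op}}{\sqrt{\pi j}}.$$
Apply Cauchy–Schwarz in (15). Use this estimate either for both factors, or for the second factor alone together with $|h_U(\xi)-h_U(\xi')|\le1$. Averaging over $\Gamma$ in (14) gives
$$\Big|\mathbb EY-\int\tau_g\Big|\le\min\Big\{1,\ 2L_X\sqrt{n/j},\ 8L_XL_Y\,n/j\Big\}.\tag{16}$$
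The same bound holds for $j=1$: apply (15) on the set $\{\xi,\xi'\}$ and use $|\xi-\xi'|\le\sqrt n$.

The largest permitted $j$ is at least a universal constant times $n\wedge d_k=n\varepsilon_k^2$. Since $L_X\le L_Y$, the right side of (16) is then at most a universal constant times $(1\wedge L_X/\varepsilon_k)(1\wedge L_Y/\varepsilon_k)$. ∎
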